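# How many parameters does a log-concave generator need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generators that can evaluate a log-concave density on $\mathbb R^d$ and are given $s$ exact real parameters of it, together with $s$ arbitrary bits. The parameters may be any fixed functionals that depend continuously on the density. If $\Delta=d/\log(sd)$ exceeds an absolute constant, then on some uniform density over a convex body the generator needs at least a constant times $\Delta^2/\log^7\Delta$ evaluations on average, even if a total variation error of $1/2$ is allowed. Thus $\exp(d^{o(1)})$ parameters and bits cannot bring the worst-case cost below $d^{2-o(1)}$, and a cost bounded independently of $d$ requires exponentially many. We also show that in a fixed dimension, the least number of continuous parameters that permits a uniformly fast generator is exactly $d(d+3)/2$, or one less when the density is normalized.

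**Keywords:** Convex bodies; Log-concavity; Lower bounds; Random variate generation; Rejection method; Waist inequality

## 1. Introduction

A log-concave density $f$ on the real line with a mode at $m$ satisfies

$$f(x)\le f(m)\min\left(1,e^{1-|x-m|f(m)}\right).$$

One number and a black box for $f$ therefore give a rejection method with four iterations on average (Devroye 1984). Devroye (2025) showed that the mean can replace the mode, and that the mean and variance suffice when $f$ is available only up to a constant factor. That article closes with the problem of generation in $\mathbb R^d$. It anticipates an exponential growth in complexity and singles out the uniform densities on convex bodies.

Each of these algorithms starts from a particular list of parameters. Here we ask what can be achieved with the best possible list. The designer may choose any functionals that are continuous in the density, and receives their exact values. The designer may also store a table of bits that depends on the density in any way. Only evaluations of the density are counted.

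Our main result is that with $s$ parameters and $s$ bits, the worst-case expected number of evaluations is at least

$$\frac{c\,\Delta^2}{\log^7\Delta},\qquad \Delta=\frac{d}{\log(sd)},$$

once $\Delta$ exceeds an absolute constant. In particular, keeping the bounded cost of the univariate algorithms in all dimensions requires exponentially much side information. Table 1 summarizes the results.

**Table 1.** Worst-case expected number of evaluations of an unnormalized log-concave density. The lower bounds allow total variation error $1/2$. The upper bounds are for exact generators.

| Side information | Evaluations |
|---|---|
| Fewer than $d(d+3)/2$ parameters, any fixed number of bits | Unbounded |
| Mean and covariance matrix | Bounded by a function of $d$ |
| Polynomially many parameters and bits | $\Omega(d^2/\log^9 d)$ |
| $\exp(d^a)$ parameters and bits, $0<a<1$ | $\Omega(d^{2-2a}/\log^7 d)$ |
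| Mean, covariance matrix and $(2d)^{O(d)}$ bits | At most 7 |

Table methods and adaptive envelopes are classical; see Devroye (1986) and Gilks and Wild (1992). Approximate sampling in polynomial time goes back to Dyer, Frieze, and Kannan (1991). For nearly isotropic log-concave densities, Kook and Vempala (2026a, 2026b) need $d^2$ evaluations from a warm random start and $d^{5/2}$ from a cold start, up to logarithmic factors.

Lower bounds for smooth densities were obtained by Chewi et al. (2022, 2023). For convex bodies, Vempala (2026) proved a nearly quadratic lower bound for sampling, and Liu et al. (2026) proved a nearly cubic one for finding an approximately isotropic position. Both bounds are stated for the plain membership model. Ours holds when the mean, the covariance matrix and the volume are supplied exactly, and it remains $d^{2-o(1)}$ after $\exp(d^{o(1)})$ further parameters and bits are added.

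The proofs borrow several ideas. The hard bodies are random polytopes of the kind used by Nazarov (2003), intersected with a ball. Gaussian facets, with an oracle that reveals the first violated one, also appear in Liu et al. (2026). Hypercontractivity is used as in communication complexity (Gavinsky et al. 2007), together with a PAC-Bayesian change of measure (Catoni 2007). Removing advice bits by running an algorithm many times is a known device (Aaronson 2005; Chung et al. 2020). Continuity as a restriction on real parameters comes from the theory of nonlinear widths (DeVore, Howard, and Micchelli 1989). We handle such parameters with the waist inequality of Gromov (2003).

Section 2 gives the model and the inequalities we need. Sections 3 and 4 determine the least useful number of parameters. Section 5 states the main theorem and gives examples. Its proof occupies Secs. 6 through 8.

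## 2. The model, and some useful inequalities

Log-concave densities are taken to be upper semicontinuous. A black box is *normalized* if it returns $f(x)$, and *unnormalized* if it returns $\tilde f(x)$, where $\tilde f$ is an unknown positive multiple of $f$. A *generator with $s$ parameters and $b$ bits* consists of:

- a map $\theta$ from densities to $\mathbb R^s$ that is continuous for the $L_1$ distance;
- an arbitrary map from densities to $\{0,1\}^b$;
- for each pair of values of these maps, an algorithm that draws a random seed, evaluates the black box at adaptively chosen points, and returns a point.

The algorithm depends measurably on the seed. Its dependence on the side information is arbitrary, and computation is free. Its *cost* on $f$ is the expected number of evaluations. Its *error* is the total variation distance between its output law and $f$. It is *uniformly fast* if its cost is bounded over the class of densities considered.

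All moments are continuous on the log-concave class (Cule and Samworth 2010). Some restriction on $\theta$ is necessary, since one arbitrary real number can encode $f$. Note also that $\theta$ is fixed in advance. Adaptively chosen continuous functionals are far more powerful (Krieg, Novak, and Ullrich 2024).

Suppose that a generator has error at most $1/2$ and cost at most $j/10$ on $f$. By Markov's inequality,

$$\int_G f\ge0.9\ \Longrightarrow\ \mathbf P\{\text{the output is in }G\text{ and at most }j\text{ evaluations are used}\}\ge0.3.\tag{1}$$

We write $\mathbb B$ for the Euclidean unit ball, $\gamma$ for the standard normal measure, and $\sigma$ for the uniform law on the unit sphere. The letters $c,C$ denote positive absolute constants that may change from line to line. The following facts are standard.

**Normal tails.** Let $\varphi$ and $\bar\Phi$ be the normal density and upper tail. Then $\varphi(x)/(2x)\le\bar\Phi(x)\le\varphi(x)/x$ for $x\ge1$, and

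$$e^{(y^2-x^2)/2}\le\frac{\bar\Phi(x)}{\bar\Phi(y)}\le\frac yx\,e^{(y^2-x^2)/2},\qquad 0<x\le y.\tag{2}$$

**The waist inequality** (Gromov 2003; see Klartag 2017, Theorem 1.1). If $1\le j\le n$, every continuous map $\mathbb R^n\to\mathbb R^j$ has a fiber $F$ such that, for $0<\varepsilon\le1$,

$$\gamma_n(F+\varepsilon\mathbb B)\ge\gamma_j(\varepsilon\mathbb B)\ge\left(\frac{\varepsilon}{3\sqrt j}\right)^j.\tag{3}$$

**Hypercontractivity** (Janson 1997, Chapter 5). Let $h_\alpha$ be the orthonormal Hermite polynomials. For $\phi\in L_2(\gamma)$ and $\beta\ge1$,

$$\Big(\sum_{|\alpha|=l}\langle\phi,h_\alpha\rangle^2\Big)^{1/2}\le\beta^{l/2}\|\phi\|_{1+1/\beta}.\tag{4}$$

A complex polynomial $F$ of degree $l$ in normal variables satisfies

$$\|F\|_p\le p^{l/2}\|F\|_2,\qquad p\ge2.\tag{5}$$

**Concentration.** For a unit vector $z\in\mathbb R^d$ and $a\ge0$, we have $\sigma\{u:\langle u,z\rangle\ge a\}\le e^{-da^2/2}$ (Ball 1997). If two events in a product of $m$ probability spaces are at Hamming distance at least $j$, the product of their probabilities is at most $e^{-j^2/m}$ (Talagrand 1995, Sec. 2.1).

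## 3. When the mean and the covariance matrix are known

The upper bounds use the usual rejection and table methods. A density is *isotropic* if it has mean zero and identity covariance. Throughout, $D=d(d+3)/2$.

**Lemma 1.** *There are $A=(2d)^{Cd}$ and $\delta=c/d$ such that every isotropic log-concave density $g$ satisfies*

$$\frac1A\le g(0)\le A,\qquad g(x)\le A\,g(0)e^{-|x|/2},\qquad\int\sup_{|z|\le\delta}g(x+z)\,dx\le\frac83.$$

*Proof.* We use three facts from Lovász and Vempala (2007, Sec. 5). The first is the stated bound on $g(0)$. The second is that $g\ge e^{-C_1d}\sup g$ on $\mathbb B/9$, for an absolute constant $C_1\ge2$. The third is that a half-space $\{\langle x,u\rangle\ge a\}$ with $|u|=1$ has probability at most $e^{1-a}$.

Put $\varepsilon=1/(2C_1d)$ and $\delta=\varepsilon/9$. If $|z|\le\delta$, then $(1-\varepsilon)x=(1-\varepsilon)(x+z)+\varepsilon z'$ with $|z'|\le1/9$. Log-concavity gives

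$$g(x+z)\le2g((1-\varepsilon)x).$$

Integration yields the last claim, since $(1-\varepsilon)^{-d}\le4/3$. The same inequality shows that $g\ge g(x)/2$ on the ball $(1-\varepsilon)(x+\delta\mathbb B)$. This ball has volume $(2d)^{-O(d)}$ and probability at most $e^{2-|x|/2}$. This gives the middle claim. ■

**Theorem 1.** *The log-concave densities on $\mathbb R^d$ have an exact, uniformly fast generator with $D$ parameters and an unnormalized black box, and one with $D-1$ parameters and a normalized black box. With $D$ parameters and $(2d)^{Cd}$ bits, there is an exact generator of cost at most 7 for an unnormalized black box.*

*Proof.* The mean $\mu$ and covariance matrix $\Sigma$ make up $D$ parameters. Use the following algorithm.

**Algorithm LC − g − μ − Σ**

```
repeat  let Z have density proportional to exp(−|z|/2) on R^d
        let U be uniform on [0,1]
        set X ← μ + Σ^(1/2) Z
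until   U A exp(−|Z|/2) f~(μ) ≤ f~(X)
return X
```

By Lemma 1 it is exact, and its expected number of iterations is at most $A^2\int e^{-|z|/2}dz$.

For a normalized box, supply $\mu$ and $\Sigma_0=\Sigma/(\det\Sigma)^{1/d}$. The last diagonal entry of the Cholesky factor of $\Sigma_0$ is redundant, so $D-1$ parameters suffice. Since $f(\mu)\sqrt{\det\Sigma}\in[1/A,A]$, the matrix $(A/f(\mu))^{2/d}\Sigma_0$ equals $\Sigma$ times a factor in $[1,A^{4/d}]$. Use it in place of $\Sigma$.

For the last claim, pass to isotropic coordinates. Take $T=Cd^2$ so large that $A^2\int_{|x|>T}e^{-|x|/2}dx\le1/3$. Divide $[-T,T]^d$ into $(2d)^{O(d)}$ cubes of diameter at most $\delta$. For each cube, store the least integer power of two that is at least both $\sup g/g(0)$ on that cube and $1/(6A(2T)^d)$. Outside $[-T,T]^d$, use $Ae^{-|x|/2}$. Rejection from this envelope takes at most $2(8/3+1/6)+1/3=6$ iterations on average. One more evaluation is made at the mean. ■

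## 4. When fewer parameters are known

**Theorem 2.** *Consider a generator with any fixed number of bits, and with fewer than $D$ parameters for an unnormalized box, or fewer than $D-1$ for a normalized box. If its error is at most $1/2$ on all uniform densities on ellipsoids in $\mathbb R^d$, then its cost on these densities is unbounded.*

*Proof.* In the normalized case, add the volume to the parameters. In both cases we may then assume that there are $D-1$ parameters and that the box reports membership.

Each ellipsoid is the image of $\mathbb B$ under a unique affine map whose linear part is upper triangular with positive diagonal. Write this map as an upper triangular matrix $G$ of order $d+1$, with $G_{d+1,d+1}=1$.

Fix an integer $M$. Say that ellipsoids $K,K'$ *overlap* if

$$\operatorname{vol}(K\cap K')\ge\frac{\max(\operatorname{vol}K,\operatorname{vol}K')}{10M}.$$

If $U\mathbb B$ overlaps $\mathbb B$, then its semi-axes are bounded below, since otherwise the intersection lies in a thin slab. Its volume is bounded above, so its semi-axes and center are bounded too. Hence there is $C_*=C_*(M,d)$ such that, whenever $G\mathbb B$ and $G'\mathbb B$ overlap, the matrix $U=G^{-1}G'$ satisfies $|U_{jl}|\le C_*$ and $|\log U_{jj}|\le C_*$.

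For $1\le T_1\le\dots\le T_{d+1}$ and $w\in(0,1)^D$, define $G(w)$ by

$$G_{jj}=e^{T_1w_{jj}}\quad(j\le d),\qquad G_{jl}=G_{ll}T_lw_{jl}\quad(j<l\le d+1).$$

Suppose that the ellipsoids of $w$ and $w'$ overlap. The identities $G'_{ll}=G_{ll}U_{ll}\ge1$ and $G'_{jl}=G_{jl}U_{ll}+\sum_{i<l}G_{ji}U_{il}$ give

$$|w'_{jj}-w_{jj}|\le\frac{C_*}{T_1},\qquad|w'_{jl}-w_{jl}|\le\frac{dC_*e^{T_1}T_{l-1}}{T_l}.$$

Given $\varepsilon>0$, we can choose $T_1,T_2,\dots$ in turn so that overlap implies $\|w-w'\|_\infty<\varepsilon$.

The normal distribution function, applied to each coordinate, is a contraction that carries $\gamma$ to the uniform law on the cube. By (3), the parameter map on the cube has a fiber whose $\varepsilon$-neighborhood has volume at least $c_D\varepsilon^{D-1}$, where $c_D>0$ depends only on $D$. A maximal $\varepsilon$-separated subset of this fiber, in the maximum norm, has at least $c_D4^{-D}/\varepsilon$ points. For small $\varepsilon$ we thus obtain ellipsoids $K_1,\dots,K_M$ with identical parameters, no two of which overlap.

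Order them by increasing volume. The sets $K_j\setminus\bigcup_{i<j}K_i$ are disjoint, and each holds at least $0.9$ of the volume of its ellipsoid. Suppose that the cost is at most $q/10$, with $q$ an integer. For each seed, at most $2^{b+q}$ outputs are possible within $q$ evaluations. Summing (1) over $j$ gives $0.3M\le2^{b+q}$. This fails for large $M$. ■

For $d=1$, the thresholds are one and two parameters. The algorithms LC $-f-\mu$ and LC $-g-\mu-\sigma$ of Devroye (2025) therefore use as few parameters as possible.

## 5. When many parameters are known

**Theorem 3.** *There are absolute constants $c,\Delta_0>0$ with the following property. Let $d\ge2$, $s\ge1$ and $\Delta=d/\log(sd)\ge\Delta_0$. Suppose that a generator with $s$ parameters, $s$ bits and a normalized black box has error at most $1/2$ on all uniform densities on convex bodies in $\mathbb R^d$ that contain the origin. Then on one of these densities its cost is at least*

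$$\frac{c\,\Delta^2}{\log^7\Delta}.$$

The origin is a mode of all these densities, so knowing a mode does not help.

### 5.1. Example 1: the usual parameters

Give the generator a mode, the mean, the covariance matrix and the normalization constant. For large $d$, its worst-case cost is at least $cd^2/\log^9d$. By an affine change of variables, the same bound holds for generators that only have to work on exactly isotropic convex bodies of known volume.

### 5.2. Example 2: higher moments

There are at most $(d+1)^j$ mixed moments of order at most $j$. If all of them are known exactly and $1\le j\le cd/\log d$, the worst-case cost is still at least $c(d/j)^2/\log^9d$.

### 5.3. Example 3: table methods

The bits may describe an envelope, a transport map or a list of starting points, computed with unlimited effort. Inverting Theorem 3 shows that a worst-case cost of at most $Q$, where $Q\ge2$, requires

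$$\log(sd)\ge\frac{c\,d}{\sqrt Q\,\log^{7/2}Q}.$$

Together with Theorem 1, this places the least $s$ that permits cost 7 between $e^{cd}$ and $e^{Cd\log d}$ for large $d$.

## 6. Satisfying Gaussian constraints

Let $w_1,\dots,w_n$ be independent standard normal vectors in a Euclidean space of any dimension. A *group query* names Borel sets $D_1,\dots,D_n$ and learns whether $w_i\in D_i$ for at least one $i$.

**Theorem 4.** *There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$, $\kappa\ge1$ and $\Lambda=n\bar\Phi(\kappa)\ge n^{1/20}$. A deterministic algorithm that makes $q\le c_0\Lambda^2/\log^6n$ adaptive group queries returns a unit vector $u$ with $\max_i\langle w_i,u\rangle\le\kappa$ with probability at most $n^{-4}$.*

A fixed $u$ succeeds with probability $e^{-\Theta(\Lambda)}$, so counting outputs gives only a bound of order $\Lambda$. To obtain the square, we bet on the answers. A gambler who knew a successful $u$ in advance could win a large amount. We show that a very noisy copy of $u$ is nearly as useful, and that such a copy is cheap to guess.

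In this section $n$ is large and $\ell=\log n$, so that $\kappa\le\sqrt{2\ell}$. Put $\nu=\lceil\ell\rceil$, $\lambda_0=2\nu\kappa$ and $\lambda=e\lambda_0$. With $\operatorname{sinc}z=(\sin z)/z$, define

$$\psi(x)=\operatorname{sinc}^{2\nu}\big(\kappa(x-\kappa)-4\big),\qquad\bar\psi=\int\psi\varphi,\qquad W=n\bar\psi.$$

**Lemma 2.** *We have $c\Lambda/\sqrt\ell\le W\le n$. For every $j\ge0$, $|\psi^{(j)}|\le\lambda^j$ on $\mathbb R$, and $|\psi^{(j)}|\le n^{-2}\lambda^j$ on $(-\infty,\kappa]$.*

*Proof.* We have $0\le\psi\le1$. Moreover, $\psi\ge2/3$ on an interval of length $2/(\kappa\sqrt\nu)$ inside $[\kappa,\kappa+5/\kappa]$, where $\varphi\ge c\varphi(\kappa)\ge c\kappa\bar\Phi(\kappa)$. This gives the bounds on $W$.

The function $\psi$ is entire of exponential type $\lambda_0$. Bernstein's inequality gives $|\psi^{(j)}|\le\lambda_0^j=e^{-j}\lambda^j$. This proves the first derivative bound, and the second for $j>2\nu$.

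If $x\le\kappa$ and $z\in\mathbb C$ satisfies $|z-x|\le1/\kappa$, then

$$|\psi(z)|\le3^{-2\nu}e^{\lambda_0|\operatorname{Im}z|}\le n^{-2}e^{\lambda_0|\operatorname{Im}z|}.$$

This covers $j=0$. For $1\le j\le2\nu$, apply Cauchy's estimate on the circle of radius $j/\lambda_0$ about $x$. ■

Write $\psi(x)=\int e^{i\omega x}\hat\psi(\omega)\,d\omega$, where $\hat\psi$ is continuous and supported on $[-\lambda_0,\lambda_0]$. For a complex vector $y$, with $\cdot$ denoting the bilinear product, set

$$\Psi_y(w)=\int\exp\Big(i\omega\,w\cdot y+\frac{\omega^2}{2}(y\cdot y-1)\Big)\hat\psi(\omega)\,d\omega.$$

Then $\int\Psi_y\,d\gamma=\bar\psi$ for every $y$, and $\Psi_u(w)=\psi(\langle w,u\rangle)$ for real unit vectors $u$. For a set $A$ of positive measure, put

$$M_A(y)=\operatorname{Re}\mathbf E\{\Psi_y(w)\mid w\in A\}.$$

Let

$$\tau=\frac{2000}{W},\qquad\beta=\frac1{80\tau\lambda^2\ell}.$$

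Since $\lambda^2\le C\ell^3$, we have $\beta\ge cW/\ell^4\ge\max(\lambda^2,20\ell)$. Let $\xi$ be a complex normal vector with density proportional to $e^{-|y|^2/\tau}$.

**Lemma 3.** *Let $u$ be a real unit vector and let $\gamma(A)\ge e^{-\beta}$. Suppose that for some $a>0$ and all $j\ge0$,*

$$\mathbf E\{\psi^{(j)}(\langle w,u\rangle)^2\mid w\in A\}\le a^2\lambda^{2j}.$$

*Then $\mathbf P\{|M_A(u+\xi)|>30a\}\le n^{-10}$.*

*Proof.* Put $\zeta=u\cdot\xi$ and $\phi_j(w)=\psi^{(j)}(\langle w,u\rangle)\mathbf 1_A(w)/\gamma(A)$. By the generating function of the Hermite polynomials, the exponential in $\Psi_{u+\xi}$ equals

$$e^{i\omega\langle w,u\rangle}\,e^{\omega^2\zeta}\sum_\alpha\frac{(i\omega\xi)^\alpha}{\sqrt{\alpha!}}h_\alpha(w).$$

For fixed $\xi$, this series converges in $L_2(\gamma)$, uniformly in $|\omega|\le\lambda_0$. Expanding $e^{\omega^2\zeta}$ and integrating, we obtain

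$$M_A(u+\xi)=\operatorname{Re}\sum_{j,l\ge0}\frac{(-\zeta)^j}{j!}F_{j,l}(\xi),\qquad F_{j,l}(\xi)=\sum_{|\alpha|=l}\langle\phi_{l+2j},h_\alpha\rangle\frac{\xi^\alpha}{\sqrt{\alpha!}}.$$

The hypotheses give $\|\phi_j\|_{1+1/\beta}\le\gamma(A)^{-1/(\beta+1)}a\lambda^j\le ea\lambda^j$. The monomials $\xi^\alpha$ are orthogonal, with squared norms $\alpha!\,\tau^{|\alpha|}$. Hence, by (4),

$$\|F_{j,l}\|_2\le ea\lambda^{l+2j}(\tau\beta)^{l/2}.$$

Also $\|\zeta^j\|_2=(j!\,\tau^j)^{1/2}$. Take $p=10\ell$. The Cauchy–Schwarz inequality and (5), with exponent $2p$, yield

$$\|M_A(u+\xi)\|_p\le ea\sum_{j\ge0}(2p\tau\lambda^4)^{j/2}\sum_{l\ge0}(2p\tau\beta\lambda^2)^{l/2}\le4ea,$$

because $2p\tau\lambda^4\le2p\tau\beta\lambda^2=1/4$. As $4e^2<30$, Markov's inequality finishes the proof. ■

*Proof of Theorem 4.* Add a last query, with $D_i=\{w:\langle w,u\rangle>\kappa\}$, that checks the output. Carry out each query by testing $w_1,w_2,\dots$ in order until the first positive answer. At each node of the resulting tree, the inputs that reach the node form a product $A_1\times\dots\times A_n$.

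We prune the tree from the root downward. If one answer to a test has conditional probability below $n^{-10}$, we omit the test, leave $A_i$ unchanged, and proceed as if the other answer had been given. A path has at most $n(q+1)\le n^3$ tests, so pruning changes the outcome with probability at most $n^{-7}$.

The pruned tree has at most $(n+1)^{q+1}$ leaves. Those of probability below $(n+1)^{-q-6}$ have total probability at most $n^{-5}$. Call any other leaf *good* if its output passes the last query. It suffices to show that the good leaves have total probability at most $e^{-W/1000}$.

Fix a complex vector $y$. We maintain numbers $m_1,\dots,m_n$, all initially $\bar\psi$. Suppose that a test is about to split $A_i$ into $A'$ and $A''$. If $|M_{A'}(y)|>30$ or $|M_{A''}(y)|>30$, we freeze $m_i$ forever, before seeing the answer. If $m_i$ is not frozen, we replace it by $M_{A'}(y)$ or $M_{A''}(y)$, according to the answer. Put

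$$Z(y)=\prod_{i=1}^n\Big(1+\frac{\bar\psi-m_i}{62}\Big).$$

Each factor lies in $[1/2,3/2]$. A test changes at most one factor and preserves its conditional mean. Thus the final value of $Z(y)$ has mean one. So does $Z^*=\mathbf E_\xi Z(\xi)$, which is a function of the leaf alone.

Now fix a good leaf, with output $u$ and sets $A_i$. Call $i$ *heavy* if $\gamma(A_i)<e^{-\beta/2}$. Since $\prod_i\gamma(A_i)$ is the probability of the leaf, the number of heavy indices is at most

$$\frac{2(q+6)\log(n+1)}{\beta}\le\frac{W}{2000}.$$

Here we used $W\beta\ge c\Lambda^2/\ell^5$ and took $c_0$ small.

Let $i$ be any other index. Along the path to the leaf, at most $2(q+1)$ sets $A',A''$ occur for $i$. Each has measure at least $n^{-10}e^{-\beta/2}\ge e^{-\beta}$, so Lemma 3 applies to it with $a=1$. As the leaf is good, $\mathbf P\{\langle w,u\rangle>\kappa\mid w\in A_i\}<n^{-10}$. By Lemma 2, we may therefore apply Lemma 3 to the final set $A_i$ with $a=2n^{-2}$.

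Consequently, for $y=u+\xi$ and with probability at least $1-n^{-7}$ over $\xi$, the number $m_i$ is never frozen and ends with $|m_i|\le60n^{-2}\le\bar\psi/2$. The expected logarithm of the $i$-th factor is then at least

$$(1-n^{-7})\frac{\bar\psi}{125}-n^{-7}\ge\frac{\bar\psi}{250}.$$

There are at least $n/2$ such indices, and each heavy index contributes at least $-1$. Therefore

$$\mathbf E_\xi\log Z(u+\xi)\ge\frac W{500}-\frac W{2000}.$$

By a change of variables and Jensen's inequality,

$$\log Z^*=\log\mathbf E_\xi\left\{Z(u+\xi)\,e^{(|\xi|^2-|u+\xi|^2)/\tau}\right\}\ge\mathbf E_\xi\log Z(u+\xi)-\frac1\tau\ge\frac W{1000}.$$

This holds at every good leaf. Since $\mathbf EZ^*=1$, Markov's inequality gives the required bound. ■

## 7. A random convex body

With $d$ and $s$ as in Theorem 3, put

$$S=sd,\qquad m=S^{200},\qquad k=\log m,\qquad L=\frac d{40k}=\frac{\Delta}{8000},$$

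$$N=S^8,\qquad q=\left\lfloor\frac{c_1L^2}{\log^7L}\right\rfloor,\qquad\rho=1+\frac1k,$$

where $c_1$ is a small absolute constant. All estimates below hold once $L$ exceeds an absolute constant. In that case $d$ and $k$ are large, $k/d$ and $L/d$ are small, and $L\le d\le S$.

Define $t$ by $m\bar\Phi(t)=L$, and put $t_1=t/\rho$ and $p=\bar\Phi(t_1)$. The normal tail bounds give

$$1.9k\le t_1^2\le t^2\le2k,\qquad mp\le8L,\qquad\rho^d\ge e^{20L}.\tag{6}$$

For a unit vector $u$, let $H_u=\{w\in\mathbb R^d:\langle w,u\rangle>t_1\}$. Since $H_u\cap H_v\subset\{w:\langle w,u+v\rangle>2t_1\}$, inequality (2) gives

$$\gamma(H_u\cap H_v)\le p\,e^{-t_1^2|u-v|^2/8}.\tag{7}$$

We call unit vectors $u,v$ *far* if $\langle u,v\rangle\le1/2$. For such vectors the right side of (7) is at most $pm^{-1/5}$.

For $r=(r_1,\dots,r_m)\in\mathbb R^{md}$, let $\bar r_i$ be the point of $1.1\sqrt d\,\mathbb B$ nearest to $r_i$. Define

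$$K(r)=\{x\in\rho\mathbb B:\langle\bar r_i,x\rangle\le t\text{ for all }i\}.$$

This is a convex body with the origin in its interior, and

$$\frac{t}{t+\rho|r-r'|}\,K(r)\subset K(r').\tag{8}$$

In particular, its volume and its uniform density are continuous in $r$.

We will condition on a very unlikely event, so we need bounds with very small failure probabilities.

### 7.1. The volume

**Lemma 4.** *If $r$ is standard normal, then $\operatorname{vol}K(r)\ge e^{-10L}\operatorname{vol}(\rho\mathbb B)$ with probability at least $1-\exp(-m^{1/4})$.*

*Proof.* Let $U(r)$ be the set of unit vectors $u$ with $\langle r_i,u\rangle\le t_1$ for all $i$. Its expected measure is $\pi_0=(1-p)^m\ge e^{-9L}$. Hence $\sigma(U)\ge\pi_0/2$ with probability at least $\pi_0/2$.

Fix a spherical cap $\mathcal C$ with $\sigma(\mathcal C)\le m^{-3/4}$, and let $n=d^2$. Then

$$\mathbf E\,\sigma(U\cap\mathcal C)^n\le\int_{\mathcal C^n}\prod_{j=1}^n\exp\Big(-m\gamma\big(H_{u_j}\setminus\textstyle\bigcup_{i<j}H_{u_i}\big)\Big)\,d\sigma^n.$$

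If $u_j$ is far from all its predecessors, then by (7) the $j$-th factor is at most $\exp(-mp(1-nm^{-1/5}))\le2\pi_0$. The remaining $u_j$ have measure at most $ne^{-d/8}\le\pi_0m^{-3/4}$. Integrating in reverse order bounds the moment by $(3\pi_0m^{-3/4})^n$. Therefore

$$\mathbf P\{\sigma(U\cap\mathcal C)>9\pi_0m^{-3/4}\}\le3^{-d^2}.\tag{9}$$

Take a $(1/d)$-net of the sphere with at most $(3d)^d$ points. Every cap $\{u:\langle w,u\rangle>t_1\}$ with $|w|\le1.1\sqrt d$ lies in a cap

$$\Big\{u:\langle z,u\rangle>\frac{t_1}{1.1\sqrt d}-\frac1d\Big\}$$

with $z$ in the net. By (6), these net caps have measure at most $m^{-3/4}$. Let $\mathcal A$ be the event that $\sigma(U)\ge\pi_0/2$ and that the event in (9) occurs for no net cap. Then $\mathbf P(\mathcal A)\ge\pi_0/4$.

Suppose that $r$ differs from a member of $\mathcal A$ in at most $m^{2/3}$ of its $m$ vectors. Then the set of unit vectors $u$ with $\rho u\in K(r)$ has measure at least

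$$\pi_0/2-9\pi_0m^{-1/12}\ge e^{-10L}.$$

The volume bound follows by convexity. By concentration in the Hamming distance, it fails with probability at most $(4/\pi_0)\exp(-m^{1/3})\le\exp(-m^{1/4})$. ■

### 7.2. Searching near a given direction

In the next two lemmas, $\mathcal P$ is a Poisson process on $\mathbb R^d$ with intensity $m'\gamma$, where $m/2\le m'\le m$. An *emptiness query* asks whether a Borel set contains a point of $\mathcal P$. Put $R=\sqrt{32\log L}$, so that $R^2\le t^2/2$.

**Lemma 5.** *Fix a unit vector $v$. Consider a deterministic algorithm that makes at most $q$ emptiness queries and returns a unit vector $u$. Then*

$$\mathbf P\{|u-v|\le R/t,\text{ and }\langle w,u\rangle\le t\text{ for all }w\in\mathcal P\}\le L^{-3}.$$

*Proof.* Write a successful output as $u=v\cos\chi+u'\sin\chi$, where $u'\perp v$ is a unit vector and $0\le\chi<\pi/2$. The integer $a=\lfloor t^2\sin^2\chi\rfloor$ lies in $[0,R^2]$. We bound the probability of success separately for each value of $a$.

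Select the points $w\in\mathcal P$ with $\langle w,v\rangle>\sqrt{t^2-a}$, and let $n$ be their number. By (2), its mean lies between $Le^{a/2}/2$ and $\sqrt2Le^{a/2}$. Except with probability $2e^{-cL}$,

$$Le^{a/2}/4\le n\le2Le^{a/2}\le L^{18}.$$

With $\kappa=\sqrt{a+1}$, we then have $n\bar\Phi(\kappa)\ge cL/\sqrt{\log L}\ge n^{1/20}$.

Condition on $n$, on the unselected points, and on the $v$-components of the selected points. The components $w_1,\dots,w_n$ of the selected points in $v^\perp$ are independent and standard normal. Each emptiness query can be simulated by one group query about them.

Since $\sqrt{t^2-a}\ge t\cos\chi$ and $\kappa\ge t\sin\chi$, success forces $\langle w_i,u'\rangle\le\kappa$ for all $i$. If $c_1$ is small, Theorem 4 bounds the probability of this by $n^{-4}$. Summing over $a$ gives at most $(R^2+1)\big((L/4)^{-4}+2e^{-cL}\big)\le L^{-3}$. ■

### 7.3. Searching many times

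Consider a deterministic algorithm that plays $N$ rounds, each consisting of $q$ adaptive queries. A query is a nonzero point $x\in\rho\mathbb B$, and its answer is positive if $\langle w,x\rangle\le t$ for all $w\in\mathcal P$. A round is *won* if its last query $x$ has a positive answer, $|x|\ge1$, and the direction $x/|x|$ is far from the directions of all queries of earlier rounds.

**Lemma 6.** *The probability of winning at least $N/8$ rounds is at most $e^{-N}$.*

*Proof.* In a round won with direction $u$, call the first query of that round whose direction is within $R/t$ of $u$ the *entry*. It exists, since the last query qualifies.

Fix a node of the decision tree, and let $v$ be the direction queried there. Let $H$ be the union of the sets $H_{v'}$ over the directions $v'$ of all preceding queries. Whether the node is reached depends only on $\mathcal P\cap H$. Condition on a value of $\mathcal P\cap H$ for which it is reached. Let $\mathcal E$ be the event that the current round is won with entry at this node.

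On $\mathcal E$, the preceding directions of this round are more than $R/t$ from $u$, and those of earlier rounds are far from $u$. By (6) and (7),

$$m'\gamma(H\cap H_u)\le8L\big(qL^{-7/2}+Nqm^{-1/5}\big)\le1.\tag{10}$$

Form $\mathcal P'$ by replacing $\mathcal P\cap H$ with an independent Poisson process of intensity $m'\gamma$ on $H$. Under our conditioning, $\mathcal P'$ is a Poisson process of intensity $m'\gamma$ on all of $\mathbb R^d$. The rest of the round can be simulated with emptiness queries to $\mathcal P'$, using the sets $\{w:\langle w,x\rangle>t\}\setminus H$ and the fixed set $\mathcal P\cap H$.

The new points are independent of $\mathcal E$ and $u$. By (10), given $\mathcal E$, they avoid $H_u$ with probability at least $1/e$. If they do, the simulation succeeds for $\mathcal P'$ in the sense of Lemma 5. Thus $\mathcal E$ has conditional probability at most $eL^{-3}$.

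The entry has $q$ possible positions. So, given the answers of all earlier rounds, a round is won with probability at most $eqL^{-3}\le3/L$. The probability of at least $N/8$ wins is at most $2^N(3/L)^{N/8}\le e^{-N}$. ■

If $m'$ is an integer, then $\mathcal P$ has exactly $m'$ points with probability at least $1/(3\sqrt m)$. Lemma 6 therefore also holds for $m'$ independent normal vectors, with the bound $3\sqrt m\,e^{-N}$.

## 8. Proof of Theorem 3

Suppose that the generator has cost at most $(q-1)/10$ on every $K(r)$. We derive a contradiction, which proves the theorem because $L=\Delta/8000$.

**Fixing the parameters.** The map that sends $r$ to the $s$ parameters of $K(r)$ and its volume is continuous. Put $\varepsilon=e^{-S^3}$. By (3), this map has a fiber $F$ with

$$\gamma(F+\varepsilon\mathbb B)\ge e^{-S^4}.\tag{11}$$

Give the generator the parameter values of this fiber. The volume is constant on $F$, so evaluations are just membership queries. For each bit string and seed, the generator is now a binary decision tree.

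We convert each tree to one with exactly $q$ queries. Stop it if it requests a $q$-th evaluation, pad it with dummy queries, and let its last query be its output. Queries at the origin or outside $\rho\mathbb B$ have known answers. These, and missing outputs, are replaced by a fixed dummy point of $\rho\mathbb B\setminus\{0\}$.

**An unlikely event.** Let $r$ be standard normal and let $\omega=(\omega_1,\dots,\omega_N)$ be independent seeds. Let $\mathcal X$ be the set of all query points in the trees of these seeds, over all $2^s$ bit strings. It depends only on $\omega$, and

$$|\mathcal X|\le N2^{s+q}\le e^{S^2}.$$

Call an index $i$ *exceptional* if $|r_i|>1.05\sqrt d$, or if $|\langle r_i,x\rangle-t|\le\varepsilon|x|$ for some $x\in\mathcal X$. Given $\omega$, the indices are exceptional independently, each with probability at most

$$e^{-d/800}+\varepsilon|\mathcal X|\le m^{-2}.$$

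With $J=S^4$, the probability of more than $J$ exceptional indices is at most $m^{-J}\le e^{-2S^4}$.

A *pattern* is a subset of $\mathcal X$ of the form $\{x\in\mathcal X:\langle w,x\rangle\le t\}$. Half-spaces have VC dimension $d+1$, so there are at most $(|\mathcal X|+1)^{d+1}\le e^{2S^3}$ patterns. A *guess* consists of a bit string, a set $E$ of $J$ indices, and one pattern for each index of $E$. There are at most $e^{3S^7}$ guesses.

Given $\omega$, each guess defines a deterministic player for the game of Sec. 7.3 against the vectors $r_i$, $i\notin E$. In round $j$, the player follows the tree of the seed $\omega_j$ and the guessed bit string. It takes the positive branch at $x$ exactly when the answer is positive and $x$ belongs to all the guessed patterns.

Let $\mathcal W$ be the event that more than $J$ indices are exceptional, or that some guess wins at least $N/8$ rounds. This event is measurable, since being a pattern is a semialgebraic condition on the query points. By Lemma 6, applied with $m'=m-J$,

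$$\mathbf P(\mathcal W)\le e^{-2S^4}+e^{3S^7}\cdot3\sqrt m\,e^{-S^8}\le2e^{-2S^4}.\tag{12}$$

**The generator makes this event too likely.** Fix any $r\in F+\varepsilon\mathbb B$ that satisfies the volume bound of Lemma 4. Choose $r'\in F$ with $|r-r'|\le\varepsilon$. By (8),

$$\operatorname{vol}K(r')\ge\tfrac12e^{-10L}\operatorname{vol}(\rho\mathbb B).$$

Run the converted generator $N$ times on $K(r')$, with the correct bit string and the seeds $\omega_1,\dots,\omega_N$. Before a run, let $G$ be the set of $x\in K(r')$ with $|x|\ge1$ whose direction is far from those of all earlier queries. The fraction of $K(r')$ outside $G$ is at most

$$2e^{10L}\big(\rho^{-d}+Nqe^{-d/8}\big)\le0.1.$$

By (1), the run ends in $G$ with probability at least $0.3$. The expected number of such runs is at least $0.3N$. Hence, with probability at least $1/5$ over $\omega$, there are at least $N/8$ of them.

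We claim that $\mathcal W$ occurs whenever this happens. We may assume that at most $J$ indices are exceptional, and choose a set $E$ of size $J$ that contains them. For $i\notin E$ we have $\bar r_i'=r_i'$, and $r_i$ and $r_i'$ have the same pattern. Take the guess made of the correct bit string, the set $E$, and the patterns of $\bar r_i'$ for $i\in E$. Its player reproduces the $N$ runs on $K(r')$ exactly, and wins every round whose run ends in $G$. This proves the claim.

Thus $\mathbf P(\mathcal W\mid r)\ge1/5$ for every $r$ considered. By (11) and Lemma 4,

$$\mathbf P(\mathcal W)\ge\frac15\left(e^{-S^4}-e^{-S^{50}}\right).$$

This contradicts (12). ■

## 9. Conclusion

For an unnormalized log-concave density, the mean and the covariance matrix form a shortest list of continuous parameters that permits uniformly fast generation. Extending the list to $\exp(d^{o(1)})$ parameters and bits still leaves a worst-case cost of at least $d^{2-o(1)}$ evaluations. A cost bounded independently of the dimension requires exponentially much side information, already for uniform densities on convex bodies.

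We have not proved an upper bound that matches Theorem 3. It would be interesting to know whether $(d/\log(sd))^2$ evaluations suffice, up to powers of $\log d$, throughout the range $D\le s\le e^{d}$. We have made no attempt to optimize the constants or the logarithmic factors.
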